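# Prescribed-time convergence with input constraints: How many time transformations does a control Lyapunov function need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a given control Lyapunov function (CLF) can be driven monotonically to zero, at a prescribed time and with bounded inputs, by means of time transformations. We consider smooth control-affine systems with $n$ states and $m<n$ independent inputs, a point target, and a smooth exponentially stabilizing CLF that has a nondegenerate Hessian and is compatible with the input bound. The feedback is Lipschitz in the state, and each time transformation lets its gain blow up once. We prove that finitely many transformations suffice if and only if the linearization is controllable. In that case, for every sufficiently long prescribed time, the least number of transformations is exactly $\lceil n/m\rceil$ for feedback that is smooth in the state, and exactly two for Lipschitz feedback. The lower bound in the smooth case comes from the Borsuk–Ulam theorem. The constructions rest on a result for controllable linear systems: the time-varying gains that strictly decrease a given quadratic CLF realize, up to a positive factor, every transition matrix of positive determinant. A closed-form example illustrates the results.

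## I. Introduction

Time-critical tasks call for exact convergence by a deadline. Finite-time stability [2] and fixed-time stability [3] obtain it from non-Lipschitz feedback. Prescribed-time control uses gains that grow without bound near the deadline [4], often generated by stretching $[0,T)$ onto $[0,\infty)$ [5].

Garg, Arabi and Panagou [1] combine such a time transformation with Sontag's formula [6]. Their controller is built from one time-invariant CLF $V$, comparable to the squared distance $\|x\|_S^2$ to the target $S$, and it respects an input bound. Near the target it decreases $V$ monotonically, so the sublevel sets of $V$ remain invariant. The design assumes $\|L_gV(x)\|\ge k_1\|x\|_S$. For a point target and a smooth $V$, this excludes every system with fewer inputs than states.

Other designs handle such systems by building their own Lyapunov function. For example, [7], [8] use parametric Lyapunov equations, and [8] obtains semi-global results for linear systems with bounded controls. The controllers of [9], [10] enforce safety constraints or shrinking tubes, the latter under a feasibility condition. Continuous time-varying finite-time stabilizers exist under general controllability hypotheses [11], with no prescribed Lyapunov function.

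Several limitations are also known. The gain must blow up at least once [12], with a divergent integral [13]. A class of prescribed-time controllers for integrator chains is extremely fragile near the deadline [14]. The mechanism there is that a solution restarted just before the deadline must peak, and it also underlies our result that one transformation is never enough.

In this paper, we keep the given CLF and the input bound of [1], remove the lower bound on $L_gV$, and ask how many time transformations are then needed to reach $S=\{0\}$. To our knowledge this number has not been studied. For smooth systems with $m<n$ and a nondegenerate exponentially stabilizing CLF (Assumption 1), the answer for all sufficiently long deadlines is the following.

| Linearization | Feedback smooth in the state | Feedback Lipschitz in the state |
|---|---|---|
| Controllable | $\lceil n/m\rceil$ | $2$ |
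| Not controllable | impossible | impossible |

Unlike [7], [8], we leave the choice of $V$ to the user, and we preserve any decay rate below the one that $V$ certifies. Unlike [12], [13], we count the singularities that a given plant needs, with matching bounds. Our main tool is related to a theorem of Abdelgalil and Georgiou [15], who completed a program of Brockett by showing that unconstrained gains realize every transition matrix of positive determinant. We show that requiring a given quadratic CLF to decrease costs only a scalar factor and time.

Section II collects definitions and known results. Section III contains the lower bounds, the constructions and the main theorem. Section IV gives an example, and Section V concludes. Two technical lemmas are proved in the appendices.

## II. Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, *smooth* means $C^\infty$, and $L_fV=\frac{\partial V}{\partial x}f$. We write $GL^+(n)$ for the real matrices of positive determinant and $\mathbb P^{n-1}$ for the space of lines through the origin of $\mathbb R^n$. A *cone* is a subset of $\mathbb R^n\setminus\{0\}$ invariant under positive scaling. The set $D\subset\mathbb R^n$ is a compact neighborhood of the origin.

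**Definition 1.** A feedback $k:[0,T)\times D\to\mathbb R^m$, measurable in $t$, has $N$ *stages* if there are times $0=t_0<\dots<t_N=T$ such that $k$ is Lipschitz in $x$, uniformly for $t$ in any compact subset of any $[t_{j-1},t_j)$.

**Remark 1.** A time transformation stretches $[t_{j-1},t_j)$ onto $[0,\infty)$. A stage is a feedback that is uniformly Lipschitz on bounded intervals of the stretched time. For instance, the transformation $t=\theta(s)=T(1-e^{-s/T})$ of [1] produces the gain $\mu/\theta'(s)=\mu T/(T-t)$. Definition 1 does not restrict the rate of blow-up.

**Definition 2.** A feedback is *symmetric* if, for each $t$,
$$k(t,x)+k(t,-x)=o(\|x\|)\quad\text{as }x\to0 .$$

Every feedback that vanishes and is differentiable at $x=0$ is symmetric. So is every odd feedback, such as Sontag's formula for a linear system with a quadratic CLF.

We use the following known results.

**Lemma 1** (Finsler's lemma and the projection lemma, see [16])**.** Let $\Psi$ be a symmetric matrix.

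1. If $\Psi$ is negative definite on $\ker P$, then $\Psi-\kappa P^\top P$ is negative definite for all large $\kappa$.
2. If $\Psi$ is negative definite on $\ker P$ and on $\ker Q$, then $\Psi+P^\top XQ+Q^\top X^\top P$ is negative definite for some $X$.

**Lemma 2** (San Martin and Tonelli [17])**.** Let $n\ge2$. A subsemigroup of $SL(n,\mathbb R)$ that has nonempty interior and acts transitively on $\mathbb P^{n-1}$ equals $SL(n,\mathbb R)$.

This is a form of the flag-type theorem (see also [18]). A proper subsemigroup with nonempty interior preserves a nonempty set of flags inside an open Bruhat cell. The proper subspaces in these flags all miss some fixed line, which rules out transitivity.

We also use the Borsuk–Ulam theorem: a continuous map from a sphere centered at the origin of $\mathbb R^n$ into $\mathbb R^{n-1}$ takes equal values at some antipodal pair.

## III. Multi-stage Prescribed-time Control Design

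We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m<n, \tag{1}$$
with an input bound $u_M>0$. Put $A=Df(0)$ and $B=g(0)$. For a function $V$, put $a=L_fV$ and $b=(L_gV)^\top$. The next assumption is in force throughout this section.

**Assumption 1.** The maps $f,g$ are smooth, $f(0)=0$, and $\operatorname{rank}B=m$. The function $V$ is smooth and positive definite, with positive definite Hessian at the origin. The set $D$ is a compact sublevel set of $V$ at a positive level, and for some $c>0$,
$$a(x)-u_M\|b(x)\|\le -cV(x),\qquad x\in D. \tag{2}$$

Thus $V$ is an exponentially stabilizing CLF [19] for inputs bounded by $u_M$. Fix any $\lambda\in[0,c)$. We call a feedback *admissible* if, everywhere on its domain,
$$\|k(t,x)\|\le u_M,\qquad a(x)+b(x)^\top k(t,x)\le-\lambda V(x). \tag{3}$$

**Problem 1.** Given $T>0$, find an admissible feedback with finitely many stages such that $x(T)=0$ for every $x(0)\in D$.

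Under an admissible feedback with finitely many stages, $D$ is forward invariant and solutions are unique in forward time. They continue through each $t_j$ because their velocity is bounded.

After a linear change of coordinates, $V(x)=\|x\|^2+O(\|x\|^3)$. Let $Y=\operatorname{range}B$ and $Z=Y^\perp$, and let $\Pi$ be the orthogonal projector onto $Z$. Write $z=\Pi x$ and $y=x-z$.

We have $a(x)=O(\|x\|^2)$ and $b(x)=2B^\top x+O(\|x\|^2)$, so (3) forces $k(t,0)=0$. Near the origin, $\mathcal Z=\{x\mid b(x)=0\}$ is a manifold of dimension $n-m$ tangent to $Z$. Restricting (2) to $\mathcal Z$ gives
$$2x^\top Ax\le-c\|x\|^2,\qquad x\in Z. \tag{4}$$

The argument has three parts:

- Theorem 1 gives necessary conditions.
- Theorem 2 describes the transition matrices compatible with $V$.
- Theorems 3 and 4 construct controllers that attain the lower bounds on the number of stages.

**Theorem 1.** Suppose that a feedback $k$ with $N$ stages solves Problem 1. Then:

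1. $(A,B)$ is controllable;
2. $T\,\|\Pi A\|\ge1$;
3. $N\ge2$;
4. if $k$ is symmetric, then $Nm\ge n$.

*Proof.* Let $x(0)=\xi$ and $r=\|\xi\|$. All asymptotics are for $r\to0$. Since $V$ does not increase,
$$\|x(t)\|^2\le(1+O(r))\|x(s)\|^2,\qquad 0\le s\le t\le T. \tag{5}$$
For each $t<T$, the input $u(t)=k(t,x(t))$ tends to zero with $r$. It is bounded by $u_M$, so $\int_0^T\|u\|\,dt\to0$. Hence
$$\dot x=Ax+Bu+d(t),\qquad \int_0^T\|d\|\,dt=o(r). \tag{6}$$

If $(A,B)$ is not controllable, some unit vector $\nu$ satisfies $\nu^\top e^{-At}B\equiv0$. For $\xi=r\nu$, (6) gives $\nu^\top e^{-AT}x(T)=r+o(r)\ne0$. This proves 1.

For $\xi\in Z$, (5) and (6) give $r=\|z(T)-z(0)\|\le T\|\Pi A\|r+o(r)$. This proves 2.

For 3 and 4, we find a nonzero solution that is almost in $Z$ at the end of every stage, and show that it survives all the blow-ups.

*Step 1: short intervals.* Since $f(0)=0$, $\Pi g(0)=0$ and $\|u\|\le u_M$, we have $\|\dot z\|\le C_0\|x\|$ for some $C_0>0$. Fix $\varepsilon\in(0,1/C_0]$ and let $t=s+\varepsilon$. For small $r$, the term $O(r)$ in (5) is at most $C_0\varepsilon$. Then $\|z(t)-z(s)\|\le2C_0\varepsilon\|x(s)\|$, and
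$$\|y(t)\|^2\le(1+C_0\varepsilon)\|x(s)\|^2-\|z(t)\|^2\le\|y(s)\|^2+5C_0\varepsilon\|x(s)\|^2 .$$
Consequently, however large the gain is,
$$\|x(t)-x(s)\|\le2\|y(s)\|+5\sqrt{C_0\varepsilon}\,\|x(s)\|. \tag{7}$$

*Step 2: truncated stages.* Let $s_j=t_j-\varepsilon_j\in(t_{j-1},t_j)$, and let $\phi_j$ be the closed-loop flow from $t_{j-1}$ to $s_j$. It fixes the origin and is bi-Lipschitz, with a constant $\Lambda_j\ge1$ that depends on $\varepsilon_j$ but on no other $\varepsilon_i$. Put $\eta_j=5\sqrt{C_0\varepsilon_j}$. Choose $\varepsilon_N,\varepsilon_{N-1},\dots,\varepsilon_1$, in this order, so that
$$\eta_j\prod_{i>j}4\Lambda_i^2\le\frac1{2N},\qquad j=1,\dots,N. \tag{8}$$
Define $\xi_0=\xi$ and $\xi_j=\phi_j(\xi_{j-1})$. Each $\|\xi_j\|$ is comparable to $r$.

*Step 3: comparison.* Suppose that, along a sequence of nonzero $\xi\to0$,
$$(I-\Pi)\xi_j=o(r),\qquad j=1,\dots,N. \tag{9}$$
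Let $e_j=\|x(t_j)-\xi_j\|/\|\xi_j\|$, so that $e_0=0$. The bi-Lipschitz bounds give
$$\|x(s_j)-\xi_j\|\le\Lambda_j^2e_{j-1}\|\xi_j\|.$$
Applying (7) on $[s_j,t_j]$, and using (9) and $\eta_j\le1$, we obtain
$$e_j\le4\Lambda_j^2e_{j-1}+\eta_j+o(1).$$
By (8), $e_N\le\frac12+o(1)$. But $x(T)=0$ means $e_N=1$. So (9) is impossible.

*Step 4: choice of $\xi$.* The image of $\phi_1$ contains a neighborhood of the origin. If $N=1$, then (9) holds for $\xi=\phi_1^{-1}(\zeta)$ with small nonzero $\zeta\in Z$. This proves 3.

Now let $k$ be symmetric and put $F_k=f+gk$. Let $x_\pm$ be the solutions on $[t_{j-1},s_j]$ starting from $\pm\xi$. For some constant $C$,
$$\|\dot x_++\dot x_-\|\le\|F_k(t,x_+)+F_k(t,-x_+)\|+C\|x_++x_-\|.$$
The first term on the right is $O(r)$ uniformly in $t$, and $o(r)$ for each $t$. Dominated convergence and Gronwall's inequality give $\phi_j(\xi)+\phi_j(-\xi)=o(r)$. Compositions of these Lipschitz maps inherit this property. So the continuous map
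$$\Theta(\xi)=\big((I-\Pi)\xi_1,\dots,(I-\Pi)\xi_N\big)\in Y^N$$
satisfies $\Theta(\xi)+\Theta(-\xi)=o(r)$. If $Nm<n$, the Borsuk–Ulam theorem gives a point with $\Theta(\xi)=\Theta(-\xi)$ on every small sphere. These points satisfy (9), which proves 4. ∎

We turn to the linearization. Put $A_\lambda=A+\frac\lambda2I$ and
$$\mathcal K=\{K\mid x^\top(A_\lambda+BK)x<0\ \text{ for all }x\ne0\}.$$
By (4), $x^\top A_\lambda x<0$ on $Z\setminus\{0\}$. So the open convex set $\mathcal K$ is nonempty by Lemma 1. For a gain $K(t)$, let $\Phi$ solve $\dot\Phi=(A+BK(t))\Phi$ with $\Phi(0)=I$.

**Theorem 2.** Let $(A,B)$ be controllable and $K_*\in\mathcal K$. For every $G\in GL^+(n)$ there are $\tau,\gamma>0$ and a smooth gain $K:[0,\tau]\to\mathcal K$, equal to $K_*$ near both ends, such that $\Phi(\tau)=\gamma G$.

*Proof.* Let $\Sigma$ be the set of all matrices $\gamma\Phi(\tau)$, where $\gamma,\tau>0$ and $K$ is piecewise continuous with values in a compact subset of $\mathcal K$. Let $\Sigma_*$ be the subset obtained from smooth gains that equal $K_*$ near both ends. Both are semigroups. Put $\mathcal M=\{A_\lambda+BK\mid K\in\mathcal K\}$. Then $e^{tM}\in\Sigma$ for all $M\in\mathcal M$ and $t>0$.

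*Step 1: $\Sigma$ and $\Sigma_*$ are open.* Feedback preserves controllability, and smooth compactly supported inputs are dense in $L^1$. So for any gain $K$ there is a smooth $m\times n$ matrix function $U$, compactly supported in $(0,\tau)$, with
$$\Phi(\tau)\int_0^\tau\Phi(t)^{-1}BU(t)\,dt=I. \tag{10}$$
For small $Q\in\mathbb R^{n\times n}$, the gain $K+UQ\Phi^{-1}$ takes values in $\mathcal K$. By (10), the derivative of its transition matrix with respect to $Q$, at $Q=0$, is the identity. The inverse function theorem gives openness.

*Step 2: a connected set of fixed lines.* For $\rho\ge0$, let
$$E_\rho=\ker\big(\Pi(A_\lambda+\rho I)\big).$$
By the Hautus test, $\Pi(A_\lambda+\rho I)$ maps onto $Z$. Hence $E_\rho$ has dimension $m$ and depends continuously on $\rho$. The set $E\subset\mathbb P^{n-1}$ of lines lying in some $E_\rho$ with $\rho>0$ is therefore connected. It contains every real eigenline of every $M\in\mathcal M$.

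Conversely, let $\ell\subset E_\rho$ be a line, with $\rho>0$. Choose $M_0=A_\lambda+BK_0$ acting as $-\rho$ on $\ell$, and a matrix $Q$ with kernel $\ell$. The matrix $M_0+M_0^\top$ is negative definite on $\ell$ and on $Z=\ker B^\top$. By Lemma 1, $M=M_0+BXQ$ lies in $\mathcal M$ for some $X$. Thus $e^M\in\Sigma$ fixes $\ell$.

For $R$ near $I$, both $Re^M$ and $e^MR^{-1}$ lie in $\Sigma$. So $\Sigma$ takes $\ell$ to every nearby line, and back. Since $E$ is connected, $\Sigma$ takes any line to any other line within some neighborhood $\mathcal U$ of $E$. (Moving along connected equilibria is the idea of quasi-static deformation [20], used here in projective space.)

*Step 3: $E$ contains an attractor and a repeller.* Take a unit vector $x_0\in E_0$. It is not in $Z$, since otherwise $x_0^\top A_\lambda x_0=0$. So there is $w\in Y$ with $w^\top x_0=1$. Let $R_0$ be the orthogonal projector onto $Y\cap x_0^\perp$, and set
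$$M_1=(I-wx_0^\top)\Pi A_\lambda-\kappa R_0 .$$
We have $\Pi M_1=\Pi A_\lambda$, so $M_1$ has the form $A_\lambda+BK$. Also $M_1x_0=0$ and $x_0^\top M_1=0$.

Every $x\in\ker R_0$ has the form $\zeta+\alpha x_0$ with $\zeta\in Z$, and then $x^\top M_1x=\zeta^\top A_\lambda\zeta$. This is negative if $x$ is nonzero and orthogonal to $x_0$. By Lemma 1, applied on $x_0^\perp$, we can fix $\kappa$ so that $x^\top M_1x<0$ on $x_0^\perp\setminus\{0\}$. Thus $0$ is a simple eigenvalue of $M_1$, and the other eigenvalues have negative real parts.

Since $B^\top x_0\ne0$, the matrix $M_+=M_1-\varepsilon BB^\top$ lies in $\mathcal M$ for $\varepsilon>0$. For small $\varepsilon$, it has a simple real eigenvalue strictly to the right of all the others. The matrix $M_-=M_+-\kappa'ww^\top$ also lies in $\mathcal M$ for $\kappa'>0$. For large $\kappa'$, it has a simple real eigenvalue strictly to the left of all the others. The corresponding eigenlines $\ell_+$ and $\ell_-$ belong to $E$.

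*Step 4: conclusion.* As $t\to\infty$, $e^{tM_+}$ carries every line outside a hyperplane toward $\ell_+$. Likewise, $e^{-tM_-}$ carries every line outside a hyperplane toward $\ell_-$. For any lines $\ell,\ell'$, the sets $\Sigma\ell$ and $\Sigma^{-1}\ell'$ are open and nonempty, so both meet $\mathcal U$. By Step 2, $\ell'\in\Sigma\ell$. Lemma 2, applied to $\Sigma\cap SL(n,\mathbb R)$, now gives $\Sigma=GL^+(n)$.

Because $\mathcal K$ is convex, approximating gains in $L^1$ shows that $\Sigma_*$ is dense in $\Sigma$. The open set $\Sigma_*^{-1}G$ therefore meets $\Sigma_*$, and $G\in\Sigma_*\Sigma_*\subset\Sigma_*$. ∎

We now return to (1), beginning with a time-invariant feedback. Fix $\lambda'\in(\lambda,c)$. The matrix $H(x)=Db(x)g(x)$ satisfies $H(0)=2B^\top B$. Near the origin it is invertible, and $b^\top H^{-1}b\ge0$.

**Lemma 3.** There is a smooth $k_*:D\to\mathbb R^m$ with $\|k_*\|\le u_M$ and $a+b^\top k_*\le-\lambda'V$, under which $\dot b=-\kappa b$ near the origin for some $\kappa>0$. Moreover, $K_*=Dk_*(0)\in\mathcal K$.

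*Proof.* Near the origin, take $k_*=-H^{-1}(Db\,f+\kappa b)$. Then $\dot b=-\kappa b$ and
$$\dot V=2x^\top\Pi Ax-2\kappa\|y\|^2+O(\|x\|^3).$$
By (4) and Lemma 1, the local claims hold for large $\kappa$. By (2), each nonzero point of $D$ has a neighborhood on which a constant input of norm at most $u_M$ gives $\dot V<-\lambda'V$. Both constraints are convex in the input, so a partition of unity completes the construction, as in [21]. ∎

A *maneuver* is a continuous admissible feedback on $[0,\tau]\times\mathcal N$, for some neighborhood $\mathcal N$ of the origin, that equals $k_*$ at $t=0$ and at $t=\tau$. We require it to be Lipschitz in $x$ uniformly on compact subsets of $[0,\tau)$. It is *regular* if this holds uniformly on $[0,\tau]$. Its *endpoint map* sends small $x(0)$ to $x(\tau)$.

The next three lemmas supply the maneuvers. The first uses a blow-up gain of the type in [1] to remove $m$ dimensions.

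**Lemma 4.** There is a maneuver on $[0,1]$, smooth for $t<1$ and equal to $k_*$ for small $t$, whose endpoint map $\pi$ is a smooth submersion into $\mathcal Z$ near the origin.

*Proof.* Let $\sigma$ be smooth and nonincreasing on $[0,1]$, equal to $1$ near $0$ and to $(1-t)^2$ near $1$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ near the origin, and supported in the ball of radius $\delta$. Set
$$k=k_*+\frac{\dot\sigma}{\sigma}\,\chi\Big(\frac b\sigma\Big)H^{-1}b. \tag{11}$$
The added term does not increase $\dot V$. Its norm is at most $\delta|\dot\sigma|\,\|H^{-1}\|$, which tends to zero as $t\to1$. So (11) is a maneuver when $\delta$ and $\mathcal N$ are small.

For small $x(0)=\xi$, we have $b(x(t))=\sigma(t)e^{-\kappa t}b(\xi)$. Hence $\pi(\xi)\in\mathcal Z$, and the input is
$$u=k_*(x)+\dot\sigma(t)e^{-\kappa t}H(x)^{-1}b(\xi).$$
This is smooth in $(t,x,\xi)$ up to $t=1$, so $\pi$ is smooth. On $\mathcal Z$, the map $\pi$ is the time-one flow under $k_*$, which is a local diffeomorphism of $\mathcal Z$. Thus $\pi$ is a submersion. ∎

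**Lemma 5.** Let $(A,B)$ be controllable. Let $\alpha_0,\alpha_1$ be smooth orientation-preserving local diffeomorphisms fixing the origin. There are $\gamma>0$ and a smooth regular maneuver, equal to $k_*$ near both ends of its time interval, whose endpoint map is $\xi\mapsto\alpha_1(\gamma\,\alpha_0^{-1}(\xi))$ near the origin.

The proof is in Appendix I.

**Lemma 6.** Let $(A,B)$ be controllable. There are a nonempty open cone $\mathcal C$ and a maneuver that sends every sufficiently small point of $\mathcal C$ to the origin.

The proof is in Appendix II.

**Remark 2.** It suffices to find a sequence of maneuvers that sends a neighborhood of the origin to the origin. Indeed, each maneuver extends to $D$ as $\chi_0k+(1-\chi_0)k_*$, where $\chi_0(x)$ is a smooth cutoff supported in $\mathcal N$ and equal to $1$ near the origin. The extension is admissible by convexity, and small solutions are unchanged because $V$ does not increase. Before the first maneuver, apply $k_*$ for a waiting period. Since $\dot V\le-\lambda'V$, every sufficiently long wait brings all of $D$ into the required neighborhood. Neither the wait nor a regular maneuver ends a stage.

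**Theorem 3.** Let $(A,B)$ be controllable. For all sufficiently large $T$, Problem 1 has a solution with $\lceil n/m\rceil$ stages that is continuous on $[0,T]\times D$ and smooth in $(t,x)$ within each stage.

*Proof.* Put $N=\lceil n/m\rceil$ and $d_j=\max\{n-jm,0\}$. Let $\mathcal S_0=\mathbb R^n$. For $1\le j\le N$, fix a $d_j$-dimensional submanifold $\mathcal S_j\subset\mathcal Z$ through the origin, with $\mathcal S_N=\{0\}$.

By Lemma 4, $\pi^{-1}(\mathcal S_j)$ is locally a submanifold of dimension $d_j+m\ge d_{j-1}$. Choose orientation-preserving charts $\alpha_0,\alpha_1$ fixing the origin such that, locally,
$$\alpha_0(\mathbb R^{d_{j-1}}\times\{0\})=\mathcal S_{j-1},\qquad \alpha_1(\mathbb R^{d_j+m}\times\{0\})=\pi^{-1}(\mathcal S_j).$$
Whatever the value of $\gamma$, the maneuver of Lemma 5 takes small points of $\mathcal S_{j-1}$ into $\pi^{-1}(\mathcal S_j)$. The maneuver of Lemma 4 then takes them into $\mathcal S_j$. These two maneuvers form one stage. After $N$ stages the state is zero, and Remark 2 applies. ∎

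Theorem 1 shows that doing better requires breaking the symmetry. A small term proportional to $\|x\|$ provides the way to do so.

**Theorem 4.** Let $(A,B)$ be controllable. For all sufficiently large $T$, Problem 1 has a solution with two stages that is continuous on $[0,T]\times D$.

*Proof.* The first stage is the maneuver of Lemma 4, which brings small states into $\mathcal Z$. The second stage consists of three maneuvers.

First, let $v_1=(1,0,\dots,0)^\top\in\mathbb R^m$ and apply
$$k=k_*+\varepsilon\,t(1-t)\,\|x\|\,H^{-1}v_1,\qquad t\in[0,1].$$
The added term changes $\dot V$ by $O(\varepsilon\|x\|^2)$. Since $\lambda'>\lambda$, this is a regular maneuver for small $\varepsilon>0$. For a small initial state in $\mathcal Z$, the first component of $b$ satisfies
$$b_1(x(1))=\varepsilon\int_0^1e^{-\kappa(1-t)}t(1-t)\|x(t)\|\,dt\ge2\delta\|x(1)\|$$
for a fixed $\delta>0$, because $\|x(1)\|\le2\|x(t)\|$. With $\nu=\nabla b_1(0)$, small final states therefore lie in
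$$\mathcal C_0=\{x\mid\nu^\top x\ge\delta\|x\|\}.$$

Second, take $v$ in the cone $\mathcal C$ of Lemma 6. The matrix $v\nu^\top$ maps the unit vectors of $\mathcal C_0$ into $\mathcal C$. By compactness, so does every nearby matrix $G$. Since $v\nu^\top$ is singular, we can take $\det G>0$. Lemma 5, with $\alpha_0=I$ and $\alpha_1=G$, gives a regular maneuver that takes small nonzero points of $\mathcal C_0$ into $\mathcal C$.

Third, apply Lemma 6. Only this last maneuver fails to be regular, so the three form one stage. Remark 2 completes the proof. ∎

Together, these results give the main theorem.

**Theorem 5.** Let $m<n$, let Assumption 1 hold, and let $\lambda\in[0,c)$. If $(A,B)$ is not controllable, Problem 1 has no solution for any $T$. If $(A,B)$ is controllable, there is $T_0<\infty$ such that for every $T\ge T_0$:

1. the least number of stages of a solution is $2$;
2. the least number of stages of a symmetric solution is $\lceil n/m\rceil$, and the same holds for solutions that are smooth in the state.

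Both minima are attained by feedback that is continuous on $[0,T]\times D$.

*Proof.* Theorem 1 gives the first assertion and the lower bounds, since an admissible feedback that is smooth in the state is symmetric. Theorems 3 and 4 attain the bounds. ∎

**Remark 3.** Removing dimensions in succession resembles deadbeat control in discrete time. There the number of steps is the largest controllability index. Here it is $\lceil n/m\rceil$ for all controllability indices, because Theorem 2 can rearrange the remaining directions arbitrarily between blow-ups.

**Remark 4.** Some restriction on $T$ is unavoidable. The bound $T\ge1/\|\Pi A\|$ of Theorem 1 depends neither on $u_M$ nor on the size of $D$, so it is imposed by the plant and the CLF alone. Our proofs do not give an explicit value of $T_0$.

## IV. Illustrative Example

Consider
$$\dot x_1=u,\qquad\dot x_2=x_1-x_2,\qquad V=x_1^2+x_2^2,$$
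on $D=\{x\mid\|x\|\le u_M/2\}$, with $\lambda=0$. Assumption 1 holds with $c=2$. Here $L_gV=2x_1$ vanishes on a line, so the hypothesis of [1] fails. By Theorem 1, one time transformation cannot suffice for any $T$.

The feedback $u=-\kappa x_1-hx_2$ gives
$$\dot V=-2\big(\kappa x_1^2-(1-h)x_1x_2+x_2^2\big),$$
which is nonpositive when $(1-h)^2\le4\kappa$. With $\sigma=(3-t)/2$, this condition holds for the gains
$$(\kappa,h)=\begin{cases}\Big(\dfrac1{1-t},\ 0\Big),&0\le t<1,\\[2ex]\Big(\dfrac{1-\sigma+\sigma^2}{2\sigma},\ 1-\dfrac\sigma2\Big),&1\le t<3.\end{cases}$$
In the first stage, $x_1(t)=(1-t)x_1(0)$ and $u=-x_1(0)$. In the second stage, substitution shows that
$$x(t)=x_2(1)\,(\sigma^2-\sigma,\ \sigma^2)^\top,\qquad u(t)=x_2(1)\big(\tfrac12-\sigma\big).$$
Hence $x(3)=0$ and $|u(t)|\le\|x(0)\|$.

Clipping the feedback to $[-u_M,u_M]$ leaves these solutions unchanged. It also preserves $\dot V\le0$ on $D$, because the inputs that satisfy this inequality form an interval meeting $[-u_M,u_M]$. This solves Problem 1 with two stages and $T=3$.

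The example also shows the time limit imposed by $V$. Starting from $(0,r)$ with $r>0$, any input that keeps $V$ nonincreasing gives $\dot x_2\ge-x_2-\sqrt{r^2-x_2^2}$. Reaching the origin then takes time at least
$$\int_0^1\frac{ds}{s+\sqrt{1-s^2}}=\frac\pi4,$$
however small $r$ is and however large the input is.

## V. Conclusions

We determined how many time transformations are needed to reach the origin with bounded inputs while a given nondegenerate, exponentially stabilizing CLF decreases. For $m<n$, a controllable linearization and a sufficiently long deadline, the number is $\lceil n/m\rceil$ for smooth feedback and two for Lipschitz feedback. Without a controllable linearization, no finite number suffices. The least feasible deadline remains open, as does the count for targets such as periodic orbits.

## Appendix I: Proof of Lemma 5

Both appendices turn a family of non-crossing trajectories into a feedback, a device used for example in [11].

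Apply Theorem 2 with $K_*=Dk_*(0)$ and $G=D\alpha_1(0)D\alpha_0(0)^{-1}$ to obtain $K$, $\tau$ and $\gamma$. Put $\psi(\xi)=\alpha_1(\gamma\alpha_0^{-1}(\xi))$, so that $D\psi(0)=\Phi(\tau)$. Take $U$ as in (10). For $p\in\mathbb R^n$, let $X(t,\xi,p)$ be the solution of (1) from $\xi$ under
$$u=k_*(x)+(K(t)-K_*)x+U(t)p.$$
At $(\xi,p)=(0,0)$, we have $X\equiv0$, $\partial_\xi X=\Phi(t)$ and $\partial_pX(\tau)=I$. The implicit function theorem gives a smooth $p(\xi)$ with $p(0)=0$ and $X(\tau,\xi,p(\xi))=\psi(\xi)$. Since $D\psi(0)=\Phi(\tau)$, also $Dp(0)=0$.

The map $X_t(\xi)=X(t,\xi,p(\xi))$ therefore has the invertible derivative $\Phi(t)$ at the origin. By compactness of $[0,\tau]$, the local inverses $X_t^{-1}$ exist on a common neighborhood and are smooth in $(t,x)$. Define
$$k(t,x)=k_*(x)+(K(t)-K_*)x+U(t)\,p\big(X_t^{-1}(x)\big).$$
Its flow is $X_t$, so its endpoint map is $\psi$. It equals $k_*$ near both ends of $[0,\tau]$. Finally, $k=K(t)x+O(\|x\|^2)$, and $K(t)$ stays in a compact subset of $\mathcal K$. Hence
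$$\dot V+\lambda V=2x^\top(A_\lambda+BK(t))x+O(\|x\|^3)\le0$$
and $\|k\|\le u_M$ on a small neighborhood of the origin. ∎

## Appendix II: Proof of Lemma 6

Put $F=f+gk_*$ and $A_*=A+BK_*$. Let $\tau>0$ be small, and let $s=\tau-t\in[0,\tau]$ be the remaining time. Below, the constants $C$ and those in $O(\cdot)$ do not depend on $\tau$, $s$ or $q$. For $q\in\mathbb R^n$ with $\|q\|<1$, define
$$\omega(s)=s^{2n}(1-s/\tau),\qquad w(s,q)=\omega(s)B^\top e^{A_*^\top s}q,$$
and let $X(s,q)$ solve
$$\partial_sX=-F(X)+g(X)w,\qquad X(0,q)=0. \tag{12}$$
Then $t\mapsto X(\tau-t,q)$ solves (1) with input $k_*-w$ and reaches the origin at $t=\tau$. Gronwall's inequality gives
$$\|X\|\le Cs^{2n+1}\|q\|,\qquad\|\partial_qX\|\le Cs^{2n+1}. \tag{13}$$

*Step 1: the trajectories do not cross.* The derivative $J(s)=\partial_qX(s,0)$ is
$$J(s)=e^{-A_*s}\int_0^s\omega(r)\,e^{A_*r}BB^\top e^{A_*^\top r}\,dr.$$
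Controllability gives the standard estimate [22]
$$\int_0^h\|B^\top e^{A_*^\top r}q\|^2dr\ge h^{2n-1}\|q\|^2/C\qquad\text{for small }h.$$
Indeed, by the Kalman condition, the Taylor polynomial of degree $n-1$ of $B^\top e^{A_*^\top r}q$ has $L^2(0,h)$ norm at least $h^{n-1/2}\|q\|/C$. The remainder has norm $O(h^{n+1/2}\|q\|)$.

Since $\omega\ge\frac12(s/4)^{2n}$ on $[s/4,s/2]$, it follows that $\|J(s)^{-1}\|\le Cs^{1-4n}$. Differentiating (12) in $q$ and using (13), we find
$$\partial_s(\partial_qX-J)=-A_*(\partial_qX-J)+O(s^{4n+1}).$$
So $\|\partial_qX-J\|\le Cs^{4n+2}$, and for small $\tau$,
$$\|J^{-1}\partial_qX-I\|\le Cs^3\le\tfrac12 .$$
Thus, for each $s\in(0,\tau]$, the map $X(s,\cdot)$ is a diffeomorphism of the open unit ball onto a neighborhood of the origin.

*Step 2: the sign of $b^\top w$.* Let $\Omega(s)=\int_0^s\omega$, which is comparable to $s^{2n+1}$. By (12) and (13),
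$$X=\Omega(s)\big(BB^\top q+O(s\|q\|)\big),\qquad w=\omega(s)\big(B^\top q+O(s\|q\|)\big).$$
Since $b(X)=2B^\top X+O(\|X\|^2)$,
$$b(X)^\top w=2\,\omega(s)\Omega(s)\big(\|BB^\top q\|^2+O(s\|q\|^2)\big).$$
For small $\tau$, this is nonnegative whenever $q$ lies in the nonempty open cone
$$\Gamma_0=\{q\mid\|BB^\top q\|>\tfrac12\|BB^\top\|\,\|q\|\}.$$

*Step 3: the feedback.* Let $\varphi(q)\in[0,1]$ be the product of a smooth function of $q/\|q\|$ and a smooth function of $\|q\|$. Choose it to vanish unless $q\in\Gamma_0$ and $\|q\|\le\frac12$, and to equal $1$ for all small $q$ in a nonempty open cone $\Gamma\subset\Gamma_0$. The map $q\mapsto\varphi(q)q$, extended by zero at the origin, is Lipschitz. For $t=\tau-s<\tau$, define
$$k(t,x)=\begin{cases}k_*(x)-\varphi(q)\,w(s,q),&x=X(s,q),\ \|q\|<1,\\ k_*(x),&\text{otherwise.}\end{cases}$$

By Step 1 and the choice of $\varphi$, this feedback is well defined and continuous. It is Lipschitz in $x$ uniformly on compact subsets of $[0,\tau)$. The added term vanishes at $t=0$ and has norm at most $Cs^{2n}$. So $k$ extends continuously by $k_*$ at $t=\tau$, and it satisfies the input bound near the origin if $\tau$ is small. By Step 2, the added term does not increase $\dot V$. Hence $k$ is a maneuver.

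For small $q\in\Gamma$, the curve $X(\tau-t,q)$ is the closed-loop solution from $X(\tau,q)$, and it ends at the origin. Finally, the inverse of $X(\tau,\cdot)$ has derivative $J(\tau)^{-1}$ at the origin. We may therefore take for $\mathcal C$ any nonempty open cone whose closure, minus the origin, lies in $J(\tau)\Gamma$. ∎
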